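# Fractional-Power Polynomials can Quantify Rate Performance of Homogeneous Systems to Arbitrary Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical tests for finite-time stability search for a Lyapunov function which is polynomial in signed fractional powers of the state. This raises two questions: must such a function exist, and can it certify the true decay rate?

We prove that every asymptotically stable weighted-homogeneous system, possibly discontinuous or uncertain, has a $C^1$ Lyapunov function of this type. Its degree may be any number greater than the sum of the weights, and this threshold is sharp in every dimension $n\ge2$. The function certifies, with arbitrarily small loss, the rate and gain of the decay law (finite-time, exponential, or rational) which matches the homogeneity of the system. The result extends to compact invariant neighborhoods for systems with a homogeneous approximation of at least the same performance. For semialgebraic systems in these classes, with rational weights, we obtain Sum-of-Squares (SOS) programs whose values approach the true finite-time rate. For homogeneous systems with unique solutions, they also bound the settling time from both sides with vanishing gap.

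## I. INTRODUCTION

A converse Lyapunov theorem leads to an algorithm only if the function it provides lies in a family which a computer can search. Jagt and Peet [1], [2], building on Grüne [3], characterized the decay bound $\alpha(x(t))\le M\beta(\alpha(x(0)),kt)$, with rate $k$ and gain $M$, by a function $V$ with $\alpha/M\le V\le\alpha$. For finite-time, exponential, and rational decay, this function satisfies $\dot V\le-k$, $\dot V\le-kV$, and $\dot V\le-kV^2$, respectively. However, it is built from the solution map, and so need not belong to any searchable family.

For exponential stability of smooth systems on bounded regions, polynomials suffice [4]. Beyond that case they do not, even for planar homogeneous polynomial fields [5]. Ahmadi and El Khadir [6] showed that stable $C^1$ fields which are homogeneous in the standard sense have rational Lyapunov functions. Neither positive result applies to finite-time stable or sliding-mode systems, where there are three obstacles.

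The first is the choice of functions. The tests in [1], [7] use polynomials in $z_i=\operatorname{sgn}(x_i)|x_i|^{1/r}$. Sanchez and Moreno [8] use the closely related *generalized forms*, together with Pólya's theorem, and Zapf, Moreno, and Horn [9] automate the search for such forms. To our knowledge, none of these searches has been shown to succeed for every stable system.

The second is that the dynamics are not Lipschitz. In this case the converse function of [1] is only continuous. Smooth converse theorems exist [10]–[13], but do not preserve the rate and gain.

The third is convexity. In terms of $P=V^m$, the finite-time condition reads $\dot P\le-mkP^{1-1/m}$, which is not convex in $P$. The test in [1] replaces $P$ on the right by an upper bound. In one example it certifies the rate $0.0219$ where simulation suggests $0.1690$.

This paper removes all three obstacles for homogeneous systems, and for systems with a suitable homogeneous approximation. These classes are defined in Section III. Section IV contains the key observation. Since fractional exponents vary over a continuum, generalized forms of a *single* degree are already $C^1$-dense among homogeneous functions, once that degree exceeds the sum of the weights.

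In Section V, we combine this with a smoothing argument which preserves rate and gain, obtaining the main result, Thm. 13. We show that its degree threshold is sharp. We also deduce that the failure of polynomials in [5] disappears after an odd-power substitution, and obtain a global result for systems with stable approximations at both zero and infinity. In Section VI, we show that the Pólya-based test is necessary and sufficient for systems defined by generalized forms with rational exponents. We then give SOS programs for finite-time rate and settling time, and apply the results to examples in Section VII.

## II. NOTATION

Write $\lceil s\rfloor^a:=\operatorname{sgn}(s)|s|^a$ and $\mathbb R^n_*:=\mathbb R^n\setminus\{0\}$. For weights $w_i>0$, let
$$\Lambda_\lambda:=\operatorname{diag}(\lambda^{w_1},\dots,\lambda^{w_n}),\qquad Q:=w_1+\dots+w_n .$$
A function $g$ is homogeneous of degree $\mu$ if $g(\Lambda_\lambda x)=\lambda^\mu g(x)$ for all $\lambda>0$. Except in Prop. 15, we fix $m>Q$ and put
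$$N(x):=\Big(\sum_i|x_i|^{m/w_i}\Big)^{1/m},\qquad \mathbb S:=\{N=1\}.$$
Then $N$ is $C^1$ on $\mathbb R^n_*$ and has degree one. An *annulus* is a set $\{a\le N\le b\}$ with $0<a<b$.

A *system* is an inclusion $\dot x\in F(x)$, where $F$ is upper semicontinuous on $\mathbb R^n_*$ with nonempty, compact, convex values. This covers continuous fields, Filippov systems, and bounded disturbances. *Solutions* are absolutely continuous and are considered only while they avoid the origin. A system is *forward unique* if solutions with the same initial state agree while both are defined. It is homogeneous of degree $\nu$ if $F(\Lambda_\lambda x)=\lambda^\nu\Lambda_\lambda F(x)$. Rescaling the weights, we always take $\nu\in\{-1,0,1\}$.

We use the following consequence of the Arzelà–Ascoli theorem and [14, Thm. 1.4.1].

**(C)** Let $Z\subset\mathbb R^n_*$ be compact. Let $y_j:[0,t_j]\to\mathbb R^n$ be absolutely continuous, with $t_j\to t<\infty$, and let $(y_j,\dot y_j)$ lie a.e. within distance $\delta_j\to0$ of the graph of $F$ over $Z$. Then a subsequence, extended by constants, converges uniformly to a solution $[0,t]\to Z$.

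## III. CHARACTERIZING RATE PERFORMANCE

In this section, we recall the performance notion of [1] and specify the systems to be considered.

### A. Rate and Gain

Let $\alpha$ be continuous, positive definite, and homogeneous of degree one. For instance, the measures $\|x\|_p^\eta$ of [1] correspond to $w_i=1/\eta$. The degree $\nu$ selects the decay law $\beta$, which is the flow of $\dot y=-y^{1+\nu}$, and a primitive $\Psi$ of $y^{-1-\nu}$:

| $\nu$ | decay | $\beta(y,t)$ | $\Psi(y)$ |
|---|---|---|---|
| $-1$ | finite-time | $\max\{y-t,0\}$ | $y$ |
| $0$ | exponential | $ye^{-t}$ | $\log y$ |
| $1$ | rational | $y/(1+yt)$ | $-1/y$ |

**Definition 1.** $F$ is **$\beta$-stable** on $G$ with rate $k$ and gain $M$ if every solution starting in $G$ satisfies $\alpha(x(t))\le M\beta(\alpha(x(0)),kt)$, or equivalently,
$$\Psi\big(\alpha(x(t))/M\big)+kt\le\Psi\big(\alpha(x(0))\big).\tag{1}$$
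It is **asymptotically stable** on $G$ if these solutions satisfy some class-$\mathcal{KL}$ bound. If $G$ is not mentioned, then $G=\mathbb R^n$.

The bound (1) prevents any trajectory from leaving the origin, so ignoring the origin loses nothing. Note also that $\Psi(\lambda y)=\lambda^{-\nu}\Psi(y)+c_\lambda$, where $c_\lambda=\log\lambda$ if $\nu=0$ and $c_\lambda=0$ otherwise. Hence (1) is preserved by the rescaling $x(t)\mapsto\Lambda_\lambda^{-1}x(\lambda^{-\nu}t)$, which maps solutions of $F$ to solutions of
$$F_\lambda(x):=\lambda^{-\nu}\Lambda_\lambda^{-1}F(\Lambda_\lambda x).$$

### B. Homogeneous and Locally Homogeneous Systems

**Definition 2.** We consider two settings.

- **(H)** $F$ is homogeneous of degree $\nu$, $G=\mathbb R^n$, and $F_0:=F$.
- **(L)** $G$ is a compact, forward invariant neighborhood of the origin, and for some $C$,
$$|f_i|\le C\,N(x)^{w_i+\nu},\qquad \forall x\in G\setminus\{0\},\ f\in F(x).\tag{2}$$
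The **homogeneous approximation** $F_0(x)$ is the convex hull of all limits of $v_j\in F_{\lambda_j}(x_j)$ with $x_j\to x$ and $\lambda_j\to0$ (cf. [15]).

The bound (2) also holds in (H). In (L), it implies that $F_0$ is a homogeneous system of degree $\nu$, and that the following holds by compactness.

**(A)** Over any annulus, the graph of $F_\lambda$ lies within distance $o(1)$ of the graph of $F_0$ as $\lambda\to0$.

Our results concern the performance shared by $F$ and $F_0$. Often this is just the performance of $F$.

**Lemma 3.** In (L), suppose that $F_0$ is forward unique. If $F$ is $\beta$-stable on $G$ with rate $k\ge0$ and gain $M$, then so is $F_0$ on $\mathbb R^n$.

*Proof.* Let $y$ be a solution of $F_0$ on $[0,t]$, lying in the interior of an annulus $Z$. For small $\lambda$, let $y_\lambda$ be a solution of $F_\lambda$ from $y(0)$, stopped at time $t$ or on reaching $\partial Z$. It satisfies (1). By (A) and (C), a subsequence converges to a solution of $F_0$, which by uniqueness is a restriction of $y$. Thus $\partial Z$ is eventually not reached, and (1) passes to the limit. ∎

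**Lemma 4.** Let $G$ be forward invariant. Suppose there exist $M_0,T_0$ such that every solution in $G$ on $[0,t]$, with $a:=\alpha(x(0))$, satisfies

- (a) $\alpha(x(t))\le M_0a$;
- (b) $t\le T_0a^{-\nu}$ whenever $\alpha(x(\cdot))\ge a/2$ on $[0,t]$.

Then $F$ is $\beta$-stable on $G$ for some $k>0$ and $M$. In particular, this holds for every asymptotically stable homogeneous system.

*Proof.* Let $j$ be the largest integer such that $\alpha(x(\cdot))$ takes the value $2^{-j}a$. Cut the solution at the first times it reaches the levels $2^{-i}a$. With $c:=\Psi(1)-\Psi(1/2)$, we obtain $\alpha(x(t))\le M_02^{-j}a$ and
$$t\le T_0\sum_{i=0}^j(2^{-i}a)^{-\nu}=\frac{T_0}{c}\big(\Psi(a)-\Psi(2^{-j-1}a)\big).$$
This gives (1) with $k=c/T_0$ and $M=2M_0$. For a homogeneous system, a $\mathcal{KL}$ bound gives (a) and (b) for $a=1$, and rescaling gives them for all $a$. ∎

## IV. APPROXIMATION BY GENERALIZED POLYNOMIALS

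We now introduce the candidate Lyapunov functions, and show that a single degree is enough for approximation.

**Definition 5.** A **generalized monomial** is a product $\prod_ip_i(x_i)$ in which each $p_i(s)$ is $1$, $s$, $|s|^{a_i}$, or $\lceil s\rfloor^{a_i}$, with $a_i>1$ in the last two cases. Its degree is $\sum_iw_ia_i$, where $a_i=0$ and $a_i=1$ in the first two cases. A **generalized polynomial** is a finite linear combination of such monomials. It is a **generalized form** if they all have the same degree.

Generalized polynomials are $C^1$ and form an algebra. We start with one variable, adapting the classical duality proof of the Müntz–Szász theorem [16, Ch. 15]. Let $\langle s\rangle:=\max\{1,|s|\}$.

**Lemma 6.** Let $\theta,\epsilon>0$ and $h\in C_c^1(\mathbb R)$. There exists a generalized polynomial $p$, with rational exponents less than $1+\theta$, such that for all $s\in\mathbb R$,
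$$|h(s)-p(s)|\le\epsilon\langle s\rangle^{1+\theta},\qquad|h'(s)-p'(s)|\le\epsilon\langle s\rangle^{\theta}.$$

*Proof.* The functions $s^b\langle s\rangle^{-\theta}$ with $b\in\mathbb Q\cap(0,\theta)$ belong to $C_0((0,\infty))$. Suppose a finite signed measure $\mu$ annihilates them. Then $\zeta\mapsto\int s^\zeta\langle s\rangle^{-\theta}d\mu(s)$ is holomorphic on $0<\operatorname{Re}\zeta<\theta$ and vanishes at the rationals there, so it vanishes identically. On the line $\operatorname{Re}\zeta=\theta/2$, it is the Fourier transform of the finite measure $s^{\theta/2}\langle s\rangle^{-\theta}\mu$ in the variable $\log s$. Hence $\mu=0$, and the functions have dense span.

Approximate $(h'(\pm s)-h'(0))\langle s\rangle^{-\theta}$ from this span to within $\epsilon$. This defines $p'$ on both half-lines, with $p'(0)=h'(0)$. Integrating from $p(0)=h(0)$ gives both bounds. Finally, $p$ is a generalized polynomial since $\max\{\pm s,0\}^a=\frac12(|s|^a\pm\lceil s\rfloor^a)$. ∎

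Lemma 6 holds on the whole line, although its exponents barely exceed one. This is what keeps the degree fixed in the following theorem.

**Theorem 7.** Let $m>Q$, and let $g\in C^1(\mathbb R^n_*)$ be homogeneous of degree $m$. For every $\epsilon>0$, there exists a generalized form $P$ of degree $m$ such that, on $\mathbb R^n_*$,
$$|P-g|\le\epsilon N^m,\qquad|\partial_i(P-g)|\le\epsilon N^{m-w_i},\quad i=1,\dots,n.\tag{3}$$
If $m$ and the weights are rational, the exponents of $P$ may be taken rational.

*Proof.* By homogeneity, it suffices to obtain (3) on $\mathbb S$. For small $c>0$, the sets $\{\pm x_j>cN^{w_j}\}$ cover $\mathbb R^n_*$. Use a subordinate $C^1$ partition of unity of degree zero, then relabel and reflect coordinates. We may thus assume that $g$ vanishes unless $x_n\ge cN(x)^{w_n}$.

For $e:\mathbb R^{n-1}\to\mathbb R$, let $\mathcal Te(x):=0$ if $x_n\le0$, and otherwise
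$$\mathcal Te(x):=\tau^me(u),\qquad\tau:=x_n^{1/w_n},\quad u_i:=x_i/\tau^{w_i}.$$
Then $g=\mathcal Th$, where $h(u):=g(u,1)$ is $C^1$ with compact support. Choose $\theta>0$ with $(1+\theta)Q<m$, and define
$$\|e\|_*:=\sup_u\frac{|e(u)|+\sum_{i<n}\langle u_i\rangle|\partial_ie(u)|}{\prod_{i<n}\langle u_i\rangle^{1+\theta}}.$$

First, we bound $\mathcal T$. On $\mathbb S\cap\{x_n>0\}$ we have $\tau\le1$ and $\langle u_i\rangle\le\tau^{-w_i}$. Moreover,
$$\partial_i\mathcal Te=\tau^{m-w_i}\partial_ie\quad(i<n),\qquad\partial_n\mathcal Te=\frac{\tau^{m-w_n}}{w_n}\Big(me-\sum_{i<n}w_iu_i\partial_ie\Big).$$
Put $\gamma:=m-(1+\theta)(Q-w_n)$, so that $\gamma>w_n$. Then $|\mathcal Te|$ and $|\partial_i\mathcal Te|$ for $i<n$ are at most $\tau^\gamma\|e\|_*$, while $|\partial_n\mathcal Te|\le(m/w_n)\tau^{\gamma-w_n}\|e\|_*$. All are therefore at most $(m/w_n)\|e\|_*$.

Next, $\mathcal T$ maps a generalized monomial $\prod_{i<n}p_i(u_i)$, with exponents $a_i<1+\theta$, to
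$$\max\{x_n,0\}^{a_n}\prod_{i<n}p_i(x_i),\qquad a_n=\frac{m-\sum_{i<n}w_ia_i}{w_n}\ge\frac{\gamma}{w_n}>1.$$
This is a generalized form of degree $m$. Like $g$, it vanishes together with its gradient on $\mathbb S\cap\{x_n\le0\}$.

It remains to approximate $h$ in $\|\cdot\|_*$ by combinations of these monomials. Multiply $C^1$ polynomial approximations of $h$ by a fixed product of cutoff functions equal to one on the support of $h$. This shows that $h$ is a limit of finite sums of products $\prod_ih_i(u_i)$ with $h_i\in C^1_c(\mathbb R)$. Since $\|\prod_ie_i\|_*\le\prod_i\|e_i\|_*$, with one-variable norms on the right, we may replace the factors one at a time using Lemma 6. Rationality of $a_n$ follows from its formula. ∎

On a compact set, fractional powers are needed only in the leading term.

**Corollary 8.** Let $G$ be a compact neighborhood of $0$ and $O\supseteq G$ be open. Let $g\in C^1(O\setminus\{0\})$ coincide near $0$ with a homogeneous function $g_0$ of degree $m$. For every $\epsilon>0$, (3) holds on $G\setminus\{0\}$ for some $P=P_0+q$, where $P_0$ is as in Thm. 7 and $q$ is an ordinary polynomial whose terms have weighted degree greater than $m$.

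*Proof.* Obtain $P_0$ by applying Thm. 7 to $g_0$. Choose an integer $K$ with $(2K-1)\min_iw_i>m$. The function $(g-g_0)/\|x\|_2^{2K}$ is $C^1$ on $O$, so a polynomial $q_1$ approximates it in $C^1$ on $G$ to within any $\epsilon'$. For $q:=\|x\|_2^{2K}q_1$, the error $q-(g-g_0)$ and its gradient are $O(\epsilon'\|x\|_2^{2K-1})=O(\epsilon'N^m)$ on $G$. ∎

## V. A NECESSARY AND SUFFICIENT CHARACTERIZATION BY GENERALIZED POLYNOMIALS

In this section, we show that the Lyapunov conditions of [1] may be restricted to roots of generalized polynomials. Subsection A recalls sufficiency, Subsection B proves necessity, and Subsection C gives sharpness and two consequences.

### A. A Sufficient Condition

**Lemma 9.** Let $G$ be forward invariant, and let $V$ be $C^1$ near $G\setminus\{0\}$, with
$$\alpha/M\le V\le\alpha,\qquad\nabla V^Tf\le-kV^{1+\nu},\qquad\forall x\in G\setminus\{0\},\ f\in F(x).\tag{4}$$
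Then $F$ is $\beta$-stable on $G$ with rate $k$ and gain $M$.

*Proof.* Along solutions, $\frac d{dt}\Psi(V)\le-k$ a.e. Integrating gives (1). ∎

### B. A Necessary Condition

Conditions (4) are linear in $S=\Psi(V)$, so their solutions may be averaged and interpolated. We first solve them away from the origin. The perturb-and-mollify argument follows [10], [11], and the conclusion is akin to the duality theorem of [17].

**Lemma 10.** Let $Z\subset\mathbb R^n_*$ be compact, $k\in\mathbb R$, and $\underline S,\overline S\in C(\mathbb R^n_*)$. Suppose the solutions $x:[0,t]\to Z$, $t\ge0$, have bounded duration and satisfy
$$\underline S(x(t))+kt<\overline S(x(0)).\tag{5}$$
Then there exists $S$, smooth near $Z$, such that $\underline S<S<\overline S$ and $\nabla S^Tf\le-k$ for all $x\in Z$ and $f\in F(x)$.

*Proof.* Call a piecewise linear path $y$ a $\delta$-path if, on each closed linear piece, $(y,\dot y)$ lies at distance less than $\delta$ from the graph of $F$ over $Z$. We include paths of duration zero at all points of the open $\delta$-neighborhood $Z_\delta$ of $Z$.

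By (C), the durations of $\delta$-paths are bounded for small $\delta$, since otherwise truncations would converge to a solution of excessive duration. By (C) and (5), there then exist $\delta,\eta>0$ such that every $\delta$-path satisfies $\underline S(y(t))+kt\le\overline S(y(0))-4\eta$. On $Z_\delta$, define
$$U(x):=\sup\{\underline S(y(t))+kt\mid y\text{ is a }\delta\text{-path on }[0,t],\ y(0)=x\}.$$
Then $\underline S\le U\le\overline S-4\eta$. Small translates of a $\delta$-path are $\delta$-paths, so $U$ is lower semicontinuous and hence measurable.

Let $x\in Z$, $f\in F(x)$, $\|e\|_2\le\delta/2$, and $s>0$ with $s\|f\|_2<\delta/2$. The segment from $x+e$ with velocity $f$ and duration $s$ is a $\delta$-path. By concatenation,
$$U(x+e+sf)\le U(x+e)-ks.$$
Let $\varphi\ge0$ be a mollifier of radius at most $\delta/2$, so small that $\underline S$ and $\overline S$ vary by less than $\eta$ over this radius around points of $Z$. Then $S:=U*\varphi+2\eta$ satisfies the strict bounds, and $S(x+sf)\le S(x)-ks$. Let $s\to0$. ∎

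To obtain a homogeneous function, we integrate over dilations, as Rosier does in [12]. Here the average is uniform and taken over a long interval, which preserves the constants. Define the group of affine maps
$$(\mathcal D_sS)(x):=e^{\nu s}\big(S(\Lambda_{e^s}x)-c_{e^s}\big),\qquad s\in\mathbb R,$$
and call $S$ *invariant* if $\mathcal D_sS=S$ for all $s$. For $V>0$, the function $\Psi(V)$ is invariant exactly when $V$ is homogeneous of degree one.

**Lemma 11.** Let $F$ be homogeneous, let $\underline S,\overline S$ be invariant, and suppose the hypotheses of Lemma 10 hold on every annulus. For every $k'<k$, there exists an invariant $S_0\in C^1(\mathbb R^n_*)$ such that $\underline S<S_0<\overline S$ and $\nabla S_0^Tf\le-k'$ for all $x\ne0$ and $f\in F(x)$.

*Proof.* Take $S$ from Lemma 10 on $\{1\le N\le e^L\}$. For $\xi\in\mathbb S$, $f\in F(\xi)$, $s\in[0,L]$, and $\lambda=e^s$, homogeneity gives
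$$\nabla(\mathcal D_sS)(\xi)^Tf=\nabla S(\Lambda_\lambda\xi)^T(\lambda^\nu\Lambda_\lambda f)\le-k.$$
Also, $\underline S<\mathcal D_sS<\overline S$ on $\mathbb S$. The average $\tilde S:=\frac1L\int_0^L\mathcal D_sS\,ds$ is smooth near $\mathbb S$ and inherits these inequalities. With $\Delta:=\max_{\mathbb S}(\overline S-\underline S)$, we have on $\mathbb S$
$$\Big|\tfrac d{ds}\mathcal D_s\tilde S\big|_{s=0}\Big|=\frac{|\mathcal D_LS-S|}{L}\le\frac\Delta L.$$

Define the invariant $C^1$ function $S_0(\Lambda_\lambda\xi):=\lambda^{-\nu}\tilde S(\xi)+c_\lambda$ for $\xi\in\mathbb S$. Since $\tilde S-S_0$ vanishes on $\mathbb S$, its gradient there equals $\kappa\nabla N$ for a scalar function $\kappa$. Differentiating along $s\mapsto\Lambda_{e^s}\xi$ gives $\kappa=\frac d{ds}\mathcal D_s\tilde S|_{s=0}$. Therefore, on $\mathbb S$,
$$\nabla S_0^Tf\le-k+\frac\Delta L|\nabla N^Tf|\le-k'$$
for large $L$. Invariance extends all the inequalities to $\mathbb R^n_*$. ∎

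**Proposition 12.** In (H) or (L), let $F$ on $G$ and $F_0$ on $\mathbb R^n$ be $\beta$-stable with rate $k>0$ and gain $M$. Let $k'<k$ and $M'>M$. Then there exists $V$, of class $C^1$ near $G\setminus\{0\}$, such that
$$\alpha/M'<V<\alpha,\qquad\nabla V^Tf\le-k'V^{1+\nu},\qquad\forall x\in G\setminus\{0\},\ f\in F(x).$$
Near the origin, and everywhere in (H), $V$ coincides with a homogeneous function of degree one.

*Proof.* Put $\underline S:=\Psi(\alpha/M')$ and $\overline S:=\Psi(\alpha)$. By (1), solutions of both systems satisfy (5), and have bounded duration in compact subsets of $\mathbb R^n_*$. Fix $k'<k_1<k_2<k$. Lemma 11 gives an invariant $S_0$ for $F_0$ with rate $k_2$. In (H), take $V=\Psi^{-1}(S_0)$.

In (L), write $x=\Lambda_\lambda\xi$ and $f=\lambda^\nu\Lambda_\lambda v$, with $\xi\in\mathbb S$ and $v\in F_\lambda(\xi)$. Then $\nabla S_0(x)^Tf=\nabla S_0(\xi)^Tv$. By (A), there exists $\lambda_0>0$ such that
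$$\nabla S_0(x)^Tf\le-k_1\qquad\text{for }0<N(x)\le\lambda_0,\ f\in F(x).\tag{6}$$
Take $S_1$ from Lemma 10 for $F$ on $G\cap\{N\ge\lambda_0e^{-L}\}$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,-\frac23]$ and to $0$ on $[-\frac13,\infty)$, and set
$$\chi:=\chi_0\big(L^{-1}\log(N/\lambda_0)\big),\qquad S:=\chi S_0+(1-\chi)S_1.$$
Then $\underline S<S<\overline S$ on $G\setminus\{0\}$. Where $\nabla\chi\ne0$, we have $|S_0-S_1|\le\Delta N^{-\nu}$. By (2), also $|\nabla\chi^Tf|\le C'N^\nu/L$, with $C'$ independent of $L$. Hence $\nabla S^Tf\le-k_1+C'\Delta/L\le-k'$ for large $L$. Take $V=\Psi^{-1}(S)$. ∎

We can now state the main result.

**Theorem 13.** In (H) or (L), let $k>0$, $M\ge1$, and $m>Q$. The following are equivalent.

1. $F$ on $G$ and $F_0$ on $\mathbb R^n$ are $\beta$-stable with rate $k$ and gain $M$.
2. For all $k'\in(0,k)$ and $M'>M$, there exists a generalized polynomial $P$, with all terms of degree at least $m$, such that
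$$(\alpha/M')^m\le P\le\alpha^m,\qquad\nabla P^Tf\le-mk'P^{1+\nu/m},\qquad\forall x\in G\setminus\{0\},\ f\in F(x).\tag{7}$$

In (H), $P$ may be taken to be a generalized form of degree $m$. In (L), it may be taken to be such a form plus an ordinary polynomial. If $m$ and the weights are rational, the exponents may be taken rational. The condition on $F_0$ is redundant in (H), and whenever $F_0$ is forward unique.

*Proof.* Assume 1), and apply Prop. 12 with a rate $k''\in(k',k)$. Since $V/\alpha$ has degree zero near the origin, its values lie in a compact subset of $(1/M',1)$. Thus $g:=V^m$ satisfies the bounds in (7) with margin $cN^m$, and the derivative inequality with margin $cN^{m+\nu}$, for some $c>0$. Approximate $g$ using Thm. 7 or Cor. 8. By (2) and (3), both $\nabla(P-g)^Tf$ and $P^{1+\nu/m}-g^{1+\nu/m}$ are $O(\epsilon N^{m+\nu})$. Hence (7) holds for small $\epsilon$.

Assume 2). Then $P^{1/m}$ satisfies (4) with $k',M'$. In (L), as $\lambda\to0$, the functions $\lambda^{-m}P(\Lambda_\lambda\,\cdot)$ converge locally in $C^1$ to the degree-$m$ part $P_0$ of $P$. So $P_0$ satisfies (7) for all limit velocities, and by linearity for their convex hull $F_0(x)$. Apply Lemma 9 to both systems, and let $k'\to k$ and $M'\to M$ in (1). The last assertion is Lemma 3. ∎

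**Corollary 14.** In (H) or (L), let $F$ on $G$ and $F_0$ on $\mathbb R^n$ be asymptotically stable. Then, for every $m>Q$, there exists $P$ as in Thm. 13 which satisfies (7) for some $k'>0$ and $M'$.

*Proof.* By Lemma 4, $F_0$ is $\beta$-stable with a positive rate, which settles (H). In (L), this fact alone yields $S_0$ satisfying (6). By Lemma 9, $F$ is then $\beta$-stable on a small sublevel set of $\Psi^{-1}(S_0)$. This gives (a) and (b) of Lemma 4 for small $a$. The $\mathcal{KL}$ bound gives them on the remaining compact range of $a$. Apply Lemma 4 and Thm. 13. ∎

### C. Sharpness and Consequences

The degree in Thm. 13 depends on neither the system nor the accuracy. It cannot be lowered, even with arbitrary real exponents.

**Proposition 15.** Let $n\ge2$. For any weights and any $\nu$, there exists an asymptotically stable homogeneous vector field of degree $\nu$, smooth on $\mathbb R^n_*$, for which no function $P$ has all of the following properties:

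- $P$ is positive definite, homogeneous of some degree $m\le Q$, and nonincreasing along solutions;
- $P$ is locally Lipschitz on $\mathbb R^n$;
- on each open orthant, $P$ is a finite linear combination of products $\prod_i|x_i|^{e_i}$ with $e_i\in\mathbb R$.

*Proof.* Write $x=\Lambda_\lambda\xi$ with $\xi$ on the Euclidean unit sphere. For $\sigma\in\{\pm1\}^n$, let $\sigma\xi$ denote the elementwise product. Choose $\xi^+,\xi^-$ with $\prod_i\xi_i^+>0>\prod_i\xi^-_i$, such that the $2^{n+1}$ points $\sigma\xi^\pm$ are distinct. Let $X$ be a smooth field on the sphere with an orbit of period one through all these points. Choose $K$ with $e^{Kw_1}>2^n$, and a smooth function $h$ equal to $0$ at $\xi^\pm$ and to $K+1$ at the other points. Consider
$$\dot\xi=\lambda^\nu X(\xi),\qquad\dot\lambda=\lambda^{1+\nu}\big((Xh)(\xi)-1\big).$$
The function $W=\lambda e^{-h(\xi)}$ satisfies $\dot W=-\lambda^\nu W$, so this field is asymptotically stable by Lemma 9.

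Suppose $P$ has the listed properties. Lipschitz continuity along the first axis gives $m\ge w_1$. For each $\sigma\ne(1,\dots,1)$, the solution from $\xi^\pm$ passes through $\Lambda_\lambda(\sigma\xi^\pm)$ for some $\lambda\ge e^K$. Hence $P(\xi^\pm)>2^nP(\sigma\xi^\pm)$, and
$$R(x):=\sum_\sigma\sigma_1\cdots\sigma_nP(\sigma x)$$
is positive at both $\xi^+$ and $\xi^-$.

Now $R$ is odd in each variable and locally Lipschitz, so $|R(x)|\le C|x_i|$ on bounded sets. On the positive orthant, write $R=\sum_ec_ex^e$ with distinct exponents and $c_e\ne0$. Fix the other variables so that the coefficient of the lowest power of $x_i$ is nonzero. The bound then forces $e_i\ge1$ for all $e$. Homogeneity gives $\sum_iw_ie_i=m\le Q$, so $R=c\,x_1\cdots x_n$. This cannot be positive at both $\xi^+$ and $\xi^-$. ∎

For odd systems, such as homogeneous polynomial fields of odd degree, we obtain an ordinary polynomial in the variables of [1], [7].

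**Corollary 16.** Let $F$ be asymptotically stable and homogeneous with equal weights, with $F(-x)=-F(x)$. Let $D>n$ be even. For all sufficiently large odd $r$, there exists a homogeneous polynomial $\tilde P$ of degree $Dr$ such that $P(x)=\tilde P(\lceil x_1\rfloor^{1/r},\dots,\lceil x_n\rfloor^{1/r})$ is $C^1$ and positive definite, and $\nabla P^Tf<0$ for all $x\ne0$, $f\in F(x)$.

*Proof.* Take $P$ from Cor. 14 with $m=Dw_1$, and replace it by $P(x)+P(-x)$. Each monomial then has an even number of odd factors, and at least one exponent greater than one. Round all but one of its exponents greater than one to the nearest $j_i/r$ for which $j_i$ has the parity of the corresponding factor. The exponents $0/r$ and $r/r$ already have this property. Determine the last exponent from $\sum_ij_i=Dr$. Its parity is correct because $Dr$ is even.

The monomial is now $\prod_i(\lceil x_i\rfloor^{1/r})^{j_i}$. As $r\to\infty$, it converges locally in $C^1$ to the original one, so the strict inequalities on $\mathbb S$ persist. ∎

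Although $D$ is fixed, there is no computable bound on $r$. Indeed, for rational polynomial fields, existence for a given $r$ is decidable by quantifier elimination, whereas asymptotic stability of homogeneous polynomial fields is undecidable [18].

For a global result, we also require an approximation at infinity, as in [19]. Suppose that (2) holds for large $x$ with other weights and a degree $\nu_\infty$. Define $F_\infty$ in the same way as $F_0$, using these weights and $\lambda_j\to\infty$.

**Corollary 17.** Suppose also that (2) holds near the origin, and that $F$, $F_0$, and $F_\infty$ are asymptotically stable. Then there exist $c,m_\infty>0$ and a positive definite, coercive generalized polynomial $P$ such that, for all $x\ne0$ and $f\in F(x)$,
$$\nabla P^Tf\le\begin{cases}-cP^{1+\nu/m},&P\le1,\\-cP^{1+\nu_\infty/m_\infty},&P\ge1.\end{cases}$$

*Proof.* Let $R$ be a form for $F_\infty$ from Cor. 14, of degree $\mu$. By the analogue of (A), after scaling $R$ by a small constant, $\nabla R^Tf\le-cR^{1+\nu_\infty/\mu}$ wherever $R\ge\frac12$. Thus $G:=\{R\le2\}$ is forward invariant, and Cor. 14 gives $P_1$ on $G$. Set $P:=P_1+R^J$ for a large integer $J$.

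On $\{R\le\frac12\}$, $R$ is bounded by a multiple of a positive power of $N$. Hence $|\nabla(R^J)^Tf|\le CJ2^{-J}N^{m+\nu}$ with $C$ independent of $J$, and this is absorbed by the decrease of $P_1$. On $\{\frac12\le R\le2\}$, both terms decrease. On $\{R\ge2\}$, both $|P_1|$ and $|\nabla P_1^Tf|$ are bounded by a fixed power of $R$, so $R^J$ and its derivative dominate.

This proves the first inequality on $G$ and the second outside $G$, with $m_\infty=J\mu$. Moving the dividing surface to $P=1$ only changes $c$. ∎

For $\nu=-1$ and $\nu_\infty=1$, this is the usual Lyapunov condition for fixed-time stability [20].

## VI. LP AND SOS CONDITIONS FOR STABILITY AND FINITE-TIME RATE

Having shown that suitable generalized polynomials exist, we now show that convex optimization finds them. Throughout this section, the weights and $m>Q$ are rational.

### A. Conditions for Stability

For each closed orthant $O_\sigma$, let $\mathcal F_\sigma$ be a nonempty finite set of vector fields. Suppose their $i$th components are linear combinations of products $\prod_l|x_l|^{e_l}$, with rational $e_l\ge0$ and $\sum_lw_le_l=w_i+\nu$. Let
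$$F(x):=\operatorname{conv}\{f(x)\mid x\in O_\sigma,\ f\in\mathcal F_\sigma\}.\tag{8}$$

Take $r\in\mathbb N$ such that $rm$ and all $rw_l$, $rw_le_l$ are integers. Let $P$ range over the finite-dimensional space of generalized forms of degree $m$ with all $rw_ia_i$ integers. The substitution $x_i=\sigma_iz_i^{rw_i}$, $z\ge0$, turns $P$ and $\nabla P^Tf$ into ordinary forms in $z$. Following [8], let $\mathrm{LP}_{r,d}$ be the linear program requiring every coefficient of the forms
$$(z_1+\dots+z_n)^dP\quad\text{and}\quad-(z_1+\dots+z_n)^d\,\nabla P^Tf$$
to be at least one, for all $\sigma$ and $f\in\mathcal F_\sigma$.

**Corollary 18.** System (8) is asymptotically stable if and only if $\mathrm{LP}_{r,d}$ is feasible for some $r,d$.

*Proof.* Feasibility gives $P>0$ and $\nabla P^Tf<0$ for $x\in\mathbb S$ and $f\in F(x)$. By compactness and homogeneity, Lemma 9 applies to a multiple of $P^{1/m}$.

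Conversely, Cor. 14 gives $P$ with rational exponents such that $P$ and $-\nabla P^Tf$ are positive on the simplex in $z$. Pólya's theorem [21, Thm. 56] states that a form which is positive on the simplex has only positive coefficients after multiplication by $(\sum_iz_i)^d$, for all large $d$. Finally, scale $P$. ∎

### B. Conditions for Finite-Time Decay Rate

Now let $\nu=-1$, and let $\alpha$, $G$, and the graph of $F$ be semialgebraic. To avoid the nonconvexity of (7), we use $V=PN^{1-m}$ in place of $P^{1/m}$. Quotients by a power of a norm also appear in [6], but here the power is fixed.

Define $\hat P(\lambda,\xi):=\lambda^{-m}P(\Lambda_\lambda\xi)$. For $x=\Lambda_\lambda\xi$ with $\xi\in\mathbb S$, and $f=\lambda^{-1}\Lambda_\lambda v$, we have
$$V(x)=\lambda\hat P,\qquad\nabla V(x)^Tf=\mathcal LP:=\nabla_\xi\hat P^Tv-(m-1)\hat P\sum_i\frac{v_i}{w_i}\lceil\xi_i\rfloor^{m/w_i-1}.$$
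Let $\Gamma$ be the closure of
$$\{(\lambda,\xi,v,y)\mid\lambda>0,\ \xi\in\mathbb S,\ \Lambda_\lambda\xi\in G,\ v\in F_\lambda(\xi),\ y=\alpha(\xi)\}.$$
For $r\in\mathbb N$ with all $rm/w_i$ integers, let $\mathcal P_{r,d}$ be the span of the generalized monomials with exponents in $\frac1r\mathbb Z$ and degree in $m+\frac1r\{0,\dots,d\}$. In (H), we keep only degree $m$ and omit the variable $\lambda$. In both settings, $\Gamma$ is semialgebraic, and it is compact by (2).

For each $\sigma\in\{\pm1\}^n$, substitute $\lambda=s^r$ and $\xi_i=\sigma_iz_i^r$, with $s,z_i\ge0$. Then $\hat P$ and $\mathcal LP$ become polynomials. The preimage of $\Gamma$ is a finite union of compact sets $\{g_1\ge0,\dots,g_l\ge0\}$ [22, Thm. 2.7.2], and we include a ball constraint in each description. Write $p\in\Sigma_{r,d}[\Gamma]$ if, for every such set, $p=s_0+\sum_js_jg_j$ with SOS polynomials $s_j$ of degree at most $2d$. By Putinar's theorem [23], this holds for large $d$ if $p>0$ on $\Gamma$. Define
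$$\begin{aligned}k_{r,d}(M):=\sup_{k,\ P\in\mathcal P_{r,d}}\ &k\\ \text{s.t.}\quad&\hat P-y/M\in\Sigma_{r,d}[\Gamma],\\&y-\hat P\in\Sigma_{r,d}[\Gamma],\\&-k-\mathcal LP\in\Sigma_{r,d}[\Gamma].\end{aligned}\tag{9}$$
The constraints are jointly linear in $P$, $k$, and $1/M$, so no bisection is needed.

**Theorem 19.** In (H) or (L), with $\nu=-1$ and semialgebraic data, let $F$ on $G$ and $F_0$ on $\mathbb R^n$ be asymptotically stable. Define
$$M^*:=\sup\frac{\alpha(x(t))}{\alpha(x(0))},\qquad k^*(M):=\inf\frac{\alpha(x(0))-\alpha(x(t))/M}{t},$$
over $t>0$ and all solutions of $F$ in $G$ and of $F_0$. Then every feasible point of (9) with $k>0$ certifies finite-time stability with rate $k$ and gain $M$, and
$$\sup_{r,d}k_{r,d}(M)=k^*(M)>0,\qquad\forall M>M^*.$$
In (H), or if $F_0$ is forward unique, $M^*$ and $k^*(M)$ are the least gain of $F$ on $G$ and its largest rate at gain $M$.

*Proof.* For a feasible point, $V=PN^{1-m}$ satisfies (4) for $F$. The constraints at $\lambda=0$ show that its leading part satisfies (4) for $F_0$. Hence $k\le k^*(M)$ by Lemma 9.

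Next, $k^*$ is an infimum of affine functions of $1/M$, and so is concave in $1/M$. It is nondecreasing in $M$, nonnegative at $M^*$, and positive for some $M$ by Cor. 14 and Thm. 13. It is therefore positive and continuous on $(M^*,\infty)$.

Given $M>M^*$ and $0<k<k^*(M)$, choose $M_1<M$ with $k^*(M_1)>k$. Prop. 12 gives $V$ with $\alpha/M<V<\alpha$ and a rate greater than $k$. Approximate $g=VN^{m-1}$ by $P$ with rational exponents, using Thm. 7 or Cor. 8. By (2) and (3), this changes $V/N$ and $\nabla V^Tf$ by $O(\epsilon)$. For small $\epsilon$, the three functions in (9) are thus bounded below by a positive constant for $\lambda>0$, and hence on $\Gamma$. Choose $r$ to clear all denominators, and apply Putinar's theorem. The last assertion is Lemma 3. ∎

If $1/M>0$ is also a decision variable, the supremum of (9) is $\sup_Mk^*(M)$. In the last two cases of the theorem, this is the rate performance defined in [1].

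### C. Conditions for Settling Time

In (H) with $\nu=-1$, let $T(x)$ be the worst-case settling time, that is, the supremum of the durations of solutions from $x$. The following result bounds $T$ pointwise, and its second part provides a stopping rule.

**Theorem 20.** Let $F$ be asymptotically stable and homogeneous of degree $-1$.

1. For each $x\ne0$, $T(x)$ is the infimum of $P(x)^{1/m}$ over the positive definite generalized forms of degree $m$ which satisfy $\nabla P^Tf\le-mP^{1-1/m}$ on the graph of $F$.
2. Suppose also that $F$ is semialgebraic and forward unique. For every $\epsilon>0$, there exist $r,d$ and $P_\pm\in\mathcal P_{r,d}$ such that
$$P_+,\quad-1-\mathcal LP_+,\quad1+\mathcal LP_-,\quad\epsilon-P_++P_-\ \in\ \Sigma_{r,d}[\Gamma].$$
Any such pair satisfies $P_-\le T\le P_+\le P_-+\epsilon$ on $\mathbb S$.

*Proof.* By Lemma 4, $F$ has finite gain, and $T\le N/k_0$ for some $k_0>0$. Also, $T$ is positive and homogeneous of degree one. Let $x_j\to x$ and $0<\eta<N(x)$. By (C), solutions from $x_j$ reach $\{N=\eta\}$ within time $T(x)+o(1)$, and then need at most $\eta/k_0$ more. So $T$ is upper semicontinuous, and is the infimum of its continuous homogeneous majorants $\tau$.

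For 1), every admissible $P$ satisfies $T\le P^{1/m}$. Conversely, use such a $\tau$ as the measure $\alpha$, and let $M_0$ bound $\tau(x(t))/\tau(x(0))$. Since $t\le\tau(x(0))$ along solutions, (1) holds with any rate $k\in(0,1)$ and gain $M_0/(1-k)$. Thm. 13 gives $P\le\tau^m$ with rate $k'$ arbitrarily close to one. The form $P/(k')^m$ is admissible, which proves 1).

For 2), (C) and uniqueness show, as in Lemma 3, that $T$ is also lower semicontinuous. Moreover, $T(x(t))=T(x(0))-t$. For $\eta\in(0,1)$, Lemma 11 therefore applies with both
$$(k,\underline S,\overline S)=\big(1,(1-\eta)T,(1+\eta)T\big)\quad\text{and}\quad\big(-1,-(1+\eta)T,-(1-\eta)T\big).$$
Scale the resulting functions by constants close to $1$ and $-1$, respectively. This gives $C^1$ functions $V_\pm$ of degree one, arbitrarily close to $T$ on $\mathbb S$, with $\nabla V_+^Tf<-1<\nabla V_-^Tf$. Approximate $V_\pm N^{m-1}$ by Thm. 7 and apply Putinar's theorem. The bounds on $T$ follow by integrating the two derivative inequalities up to the settling time, at which $P_\pm N^{1-m}$ tend to zero. ∎

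## VII. APPLICATION TO EXAMPLES

We verify the hypotheses for two finite-time systems. No numerical experiments are reported.

*1) The modified van der Pol system of [1].* Let $\alpha(x)=|x_1|^{2/3}+|x_2|^{2/3}$ and
$$\dot x_1=-\lceil x_2\rfloor^{1/3},\qquad\dot x_2=2(|x_1|^{2/3}-1)\lceil x_2\rfloor^{1/3}+\lceil x_1\rfloor^{1/3}.$$
Here (2) holds with $w_1=w_2=3/2$ and $\nu=-1$, and $F_0$ is obtained by deleting $|x_1|^{2/3}$. This field is smooth off the axes and crosses them transversally. Near an axis, taking the vanishing coordinate as the independent variable gives an equation which is Lipschitz in the other coordinate. Thus $F_0$ is forward unique. By Lemma 3 and Thm. 19, the values of (9) approach the true rate at every gain above $M^*$, on every compact, semialgebraic, forward invariant neighborhood on which the system has a positive rate.

*2) Sliding-mode differentiators.* The error dynamics of Levant's differentiator [24] are
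$$\dot x_i=x_{i+1}-\ell_i\lceil x_1\rfloor^{(n-i)/n}\quad(i<n),\qquad\dot x_n\in-\ell_n\operatorname{sgn}(x_1)+[-L,L],$$
in the sense of Filippov. They have the form (8) with $w_i=n+1-i$ and $\nu=-1$. Fix any rational $m>n(n+1)/2$. By Cor. 18, the gains $\ell_i$ are stabilizing if and only if some $\mathrm{LP}_{r,d}$ is feasible. In that case, Thm. 19 recovers the worst-case rate, and the first part of Thm. 20 recovers the worst-case settling time.

## VIII. CONCLUSION

For homogeneous systems, restricting Lyapunov functions to polynomials in fractional powers of the state introduces no conservatism in stability, and arbitrarily little in rate and gain. Any degree above the sum of the weights suffices, and for $n\ge2$ no smaller degree does in general. The same conclusion holds regionally when the homogeneous approximation performs at least as well as the system. For rational weights and semialgebraic data, this yields convex tests which recover finite-time rate performance. The results give no bound on the root order or the size of the programs, and do not cover equilibria without a stable homogeneous approximation.
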